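# THE NONLINEARITY–DEPTH LAW: WORST-CASE OOD BOUNDS FOR RESIDUAL MLPS AND KANS AT THE $1/\sqrt L$ SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which property of a Lipschitz nonlinearity $\varphi$ controls how much a deep network can amplify a domain shift. The networks have $L$ randomly initialized layers with nonlinear part scaled by $L^{-1/2}$. We take the worst case over all bounded domains and all parameter changes of maximal-update size. For residual MLPs, the logarithm of the amplification has the order of a one-dimensional *transport modulus* $\Gamma_\varphi(L^{-1/2})$, up to an additive constant. The upper bound needs width $\gtrsim\log L$. The lower bound needs width $\gtrsim L\log L$ and $\varphi''$ square integrable outside a compact interval. Under these conditions, amplification stays bounded in depth **if and only if $\varphi''\in L^2$**. It is $O(1)$ for Softplus and $\exp(\Theta(L^{1/6}))$ for ReLU, although both have the same total variation of the derivative (TVD). For Kolmogorov–Arnold Networks (KANs) with random orthogonal linear part and frozen, randomly offset knots, finite TVD already gives amplification $L^{o(1)}$. This separates the two architectures with the same nonlinearity.

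## 1 INTRODUCTION

Nonlinearity–Phase–Generalization theory (NPG; Anonymous, n.d.) proposes a design rule for out-of-distribution (OOD) generalization: decorrelate the layers and keep the sum of their squared TVDs bounded. The rule is meant to prevent bounds from exploding with depth, to rank Softplus above ReLU, and to identify when KANs beat MLPs. NPG's risk bound, however, assumes that a bispectral statistic controls prediction errors, and its bispectral computation concerns a layer with Gaussian input. This leaves the underlying question open: **which nonlinearities keep a deep network stable under domain shift after training, and is the answer different for KANs and MLPs?**

**Where earlier bounds stop.** If each nonlinearity is scaled by $L^{-1/2}$, the squared TVDs sum to a constant over depth. Multiplying layerwise norm bounds still gives only $e^{O(\sqrt L)}$. Martingale arguments do better at a fixed input, but they use independence between layers. Training breaks this independence, and a target domain may consist of the inputs on which the trained network is worst.

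**Our approach.** We approximate every trained trajectory, at every scale of depth, by a member of a small family of trajectories that do not depend on future layers. Independence is available along these, and their Jacobians can be chained across scales. What remains is the ability of training to move pre-activations across the bends of $\varphi$. The transport modulus measures this ability.

**Our contributions**, for the networks and update range of Section 2:

1. **A sharp law.** Upper and lower bounds match for wide residual MLPs whose nonlinearity is regular at infinity (Theorem 1).
2. **Depth-free OOD bounds.** When $\varphi''\in L^2$, one constant covers all admissible MLPs or KANs and all bounded domains, at logarithmic width (Theorem 2).
3. **A failure of the TVD rule.** In a wide ReLU MLP, an admissible bias change turns a phase-preserving shift of size $e^{-cL^{1/6}}$ into a constant gap (Proposition 2).
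4. **A KAN–MLP separation.** With frozen knots and finite TVD, amplification is subpolynomial in depth (Theorem 4).

## 2 PRELIMINARIES

**Background.** Write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt n$ for vectors, and $\|M\|$ for the operator norm of a matrix. Fix $B\ge1$ and put
$$t=L^{-1/2}.$$
A *nonlinearity* is a map $\varphi:\mathbb R\to\mathbb R^q$ of the form $\varphi(z)=\varphi(0)+\int_0^z\varphi'$, where $\varphi'$ is right-continuous and $|\varphi(0)|,|\varphi'|\le B$. It acts coordinatewise from $\mathbb R^n$ to $\mathbb R^{nq}$. It is *regular at infinity* if the distribution $\varphi''$ is an $L^2$ function outside some interval $[-\rho,\rho]$.

*Networks.* For $\ell=1,\dots,L$, the layers are
$$\text{MLP }(q=1):\quad \xi_\ell=\xi_{\ell-1}+tV_\ell\,\varphi(W_\ell\xi_{\ell-1}+b_\ell),\qquad \xi_0=x,$$
$$\text{KAN}:\quad \xi_\ell=O_\ell\xi_{\ell-1}+tV_\ell\,\varphi(\xi_{\ell-1}+b_\ell),\qquad \xi_0=O_0x.$$
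The output is $\mathcal N(x)=\xi_L$. Each KAN edge is a linear function plus a learnable combination of $q$ basis functions (cf. Liu et al., 2024), and $b_\ell$ offsets the knots. At initialization all parameters are independent: $V_\ell,W_\ell$ have $N(0,1/n)$ entries, $b_\ell\sim N(0,\mathrm{Id})$, and $O_\ell$ is Haar on $SO(n)$.

*Training.* A network is *admissible* if, in each layer $\ell\ge1$, its changes from initialization satisfy
$$\text{MLP}:\ \|\Delta V_\ell\|,\|\Delta W_\ell\|,\|\Delta b_\ell\|\le Bt;\qquad \text{KAN}:\ \|\Delta V_\ell\|\le Bt,\ \|\Delta O_\ell\|\le Bt^2.$$
The KAN's $b_\ell$ and $O_0$ are frozen. In both models each parameter group can move a layer's output by order $1/L$, so features can move by order one overall. This is the scale of depthwise maximal updates (Yang et al., 2024; Bordelon et al., 2024). The changes may depend on the initialization and the data in any way.

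*Domains and risk.* A domain $P$ is a law of labeled inputs with $\|x\|\le B$. For domains with the same label marginal, $\mathsf W(P,Q)$ is the infimum of $\mathbb E\|X-X'\|$ over label-preserving couplings. The risk $\mathcal E_P(\mathcal N)$ uses a loss that is 1-Lipschitz in $\mathcal N(x)$ for $\|\cdot\|$, readout included.

**Measures.** *Amplification.* $\mathrm{Amp}$ is the least number, depending on the initialization, such that
$$|\mathcal E_Q(\mathcal N)-\mathcal E_P(\mathcal N)|\le \mathrm{Amp}\cdot\mathsf W(P,Q)\tag{1}$$
for all admissible networks, domains and losses with finite risks. It equals the supremum of the Lipschitz constants of admissible networks on $\{\|x\|\le B\}$. Coupling gives one inequality, and point masses give the other.

*Nonlinearity measures.* NPG uses $\mathrm{TVD}(\varphi)=\int|d\varphi'|$. We use the **transport modulus**
$$\Gamma_\varphi(t)=\frac1t\,\sup\left\{\int|\varphi'(z+\delta(z))-\varphi'(z)|\,dz:\ \int\delta(z)^2dz\le t^2\right\}.\tag{2}$$
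For the constant displacement $\delta\equiv t$, the corresponding quotient tends to TVD. In (2) the displacement may concentrate where $\varphi$ bends.

Constants $C,c>0$ depend on $B$ and $q$, and in Theorems 1, 3 and 4 also on $\varphi$. They never depend on $n$ or $L$. Throughout, $L$ exceeds such a constant.

## 3 THE NONLINEARITY–DEPTH LAW AND IMPLICATIONS

We state the main result first. Sections 3.1 and 3.2 give its two halves, Section 3.3 evaluates $\Gamma_\varphi$, and Section 3.4 compares the architectures.

**Theorem 1 (Main theorem).** *Let $\varphi$ be scalar and regular at infinity. With probability at least $1-CLe^{-cn/L}$,*
$$c\,\Gamma_\varphi(L^{-1/2})-C\ \le\ \log\mathrm{Amp}_{\rm MLP}\ \le\ C\,\Gamma_\varphi(L^{-1/2})+C.$$
*As $L\to\infty$ with $n\ge CL\log L$, $\mathrm{Amp}_{\rm MLP}$ is bounded in probability if $\varphi''\in L^2(\mathbb R)$, and tends to infinity in probability otherwise.*

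*Proof.* Combine Theorems 2 and 3 with Proposition 1(i)–(ii). ∎

**Consequences.** Since $\Gamma_\varphi=(\sum_{\ell\le L}\Gamma_{t\varphi}^2)^{1/2}$, the exponent has the root-sum-of-squares form that NPG proposes for decorrelated layers, with $\Gamma$ in place of TVD. For $\varphi''\in L^2$, inequality (1) is an OOD bound free of depth and width.

### 3.1 From Nonlinearities to Stability

The modulus provides a pointwise bound that holds even when the displacement is chosen adversarially.

**Lemma 1 (Envelope).** *Suppose $\Gamma:=1+\Gamma_\varphi(t)<\infty$, and let $\lambda=\Gamma/t$. There is $H\ge0$ with $\int H^2\le Ct\Gamma$ such that, for all real $z,s$,*
$$|\varphi'(z+s)-\varphi'(z)|\le3H(z)^2+3\sqrt\lambda\,H(z)|s|.\tag{3}$$
*Consequently,*
$$\int|\varphi'(z+s)-\varphi'(z)|^2dz\le C(t\Gamma+\Gamma^2s^2).\tag{4}$$

**Theorem 2 (Upper bound).** *For either architecture and every nonlinearity, with probability at least $1-CLe^{-n}$,*
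$$\log\mathrm{Amp}\le C\big(1+\Gamma_\varphi(L^{-1/2})\big).$$

*Proof idea.* (i) Every trained trajectory stays within $O(h)$ of one of $e^{O(n/h)}$ adapted trajectories. (ii) Inequality (4) lets us chain their Jacobians down to $h\approx t$. (iii) Inequality (3) controls the remaining, non-adapted displacement. Appendices A.2–A.5 give the proof.

### 3.2 From Training to Amplification

**Theorem 3 (Lower bound).** *Let $\varphi$ be scalar and regular at infinity. With probability at least $1-CLe^{-cn/L}$, some admissible MLP, differing from initialization only in its biases, has Lipschitz constant at least $\exp(c\,\Gamma_\varphi(L^{-1/2})-C)$ on $\{\|x\|\le B\}$.*

The construction applies a near-optimal displacement from (2) to those neurons where it stretches the current tangent vector (Appendix A.7).

### 3.3 Case Study: ReLU versus Smooth Nonlinearities

**Proposition 1 (Values of the modulus).**

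*(i) If $\varphi''\in L^2$, then $\Gamma_\varphi(t)\le C\|\varphi''\|_{L^2}$.*

*(ii) If $\varphi''\notin L^2$, then $\Gamma_\varphi(t)\to\infty$ as $t\to0$.*

*(iii) $\Gamma_\varphi(t)\le(12/t)^{1/3}\,\mathrm{TVD}(\varphi)$, with equality for ReLU. A jump of size $J$ in $\varphi'$ forces $\Gamma_\varphi(t)\ge(J-o(1))(12/t)^{1/3}$.*

Thus ReLU has the largest modulus among nonlinearities of unit TVD. Its instability also produces output differences of constant size.

**Proposition 2 (A constant gap from a tiny shift).** *Let $\varphi=\mathrm{ReLU}$. Fix $x,x'$ with $\|x\|,\|x'\|\le B$ and $\|x-x'\|\ge e^{-cL^{1/6}}$. With probability at least $1-CLe^{-cn/L}$, an admissible change of the MLP's biases gives $\|\mathcal N(x)-\mathcal N(x')\|\ge c$.*

For example, $x'$ may be a slightly blurred or dimmed copy of $x$ with identical Fourier phase.

### 3.4 KANs with Frozen Knots Tolerate Kinks

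**Theorem 4 (TVD bound for KANs).** *If $\mathrm{TVD}(\varphi)<\infty$, then with probability at least $1-CLe^{-n}$,*
$$\log\mathrm{Amp}_{\rm KAN}\le C(\log L)^{3/4}(\log\log L)^{1/2}.$$

**Take-away.** An MLP can move the kink of each neuron separately. A KAN with frozen knots can change which kinks are crossed only by steering its whole hidden state. The proof (Appendix A.6) uses only this difference, so it also applies to an MLP with $W_\ell$ and $b_\ell$ frozen.

## 4 RESULTS FOR COMMON NONLINEARITIES

Table 1 follows from Theorems 2–4 and Proposition 1.

*Table 1: $\log\mathrm{Amp}$, with high probability. Upper bounds need $n\ge C\log L$, and the lower bound needs $n\ge CL\log L$. Every row has finite TVD.*

| Nonlinearity or basis | Residual MLP | KAN |
|---|---|---|
| Softplus, Tanh, GELU, Mish | $O(1)$ | $O(1)$ |
| Polynomials in $\tanh z$; $C^1$ B-splines | $O(1)$ | $O(1)$ |
| ReLU, leaky ReLU, linear B-splines | $\Theta(L^{1/6})$ | $O\big((\log L)^{3/4}\sqrt{\log\log L}\big)$ |

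## 5 RELATED WORK

**Stability at large depth.** Zhang et al. (2019) identified $L^{-1/2}$ as the critical residual scale. They bounded forward and backward passes at given data points, at initialization and after small perturbations. Marion et al. (2022) analyzed the large-depth regimes at initialization. Bayer et al. (2022) obtained bounds uniform in input and depth for $C_b^3$ vector fields, in terms of rough-path norms of the weights. Geuchen et al. (2023) bounded Lipschitz constants of random ReLU networks. Chaintron et al. (2026) studied large-scale limits of training dynamics. Our bounds hold simultaneously over inputs and the whole update range, have width-free constants, and locate the regularity threshold.

**OOD bounds and nonlinearities.** Lipschitz–Wasserstein bounds of the form (1) are standard (Shen et al., 2018), and our contribution is their constant. The focus on TVD, decorrelation and the KAN–MLP comparison comes from NPG. Bagrow (2026) studies curvature penalties for KAN edges. Allen-Zhu et al. (2019) showed that a perturbation of size $t$ flips a fraction $O(t^{2/3})$ of ReLU gates, the count behind our exponent $1/6$. Bietti & Mairal (2019) showed that ReLU tangent features are Hölder but not Lipschitz.

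**Techniques.** Lemma 3 adapts the dyadic method of path-by-path uniqueness for stochastic differential equations (Davie, 2007; Shaposhnikov, 2016). The exponent $3/4$ arises through the mechanism of Leighton & Shor (1989). Inequality (3) is modeled on the pointwise Sobolev inequalities of Hajłasz (1996).

## 6 CONCLUSIONS

In the setting studied here, depth-uniform stability of wide residual MLPs is governed by $\int\varphi''^2$. Finite TVD suffices for subpolynomial amplification in KANs with frozen knots, but not in MLPs.

**Scope.** The results concern the random initialization, update range and Lipschitz losses of Section 2. They measure shift by transport cost, whereas NPG uses mutual information.

**Limitations.** The lower bounds exhibit admissible parameters. We do not show that gradient descent finds them, nor that Theorem 4 is sharp.

**Future work.** The main open case is a matching lower bound for linear-spline KANs.

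## REFERENCES

Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. Nonlinearity–phase–generalization theory: OOD bounds for KANs and MLPs. Under review, n.d.

J. Bagrow. KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190, 2026.

F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. arXiv:0907.2858.

C. Bayer, P. Friz, N. Tapia. Stability of deep neural networks via discrete rough paths. arXiv:2201.07566, 2022.

A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks. *ICLR*, 2024.

L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes. arXiv:2603.18168, 2026.

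A. M. Davie. Uniqueness of solutions of stochastic differential equations. *IMRN*, 2007.

P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.

P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.

T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.

Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756, 2024.

P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

J. Serrin, D. Varberg. A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. *Amer. Math. Monthly*, 1969.

A. Shaposhnikov. Some remarks on Davie's uniqueness theorem. *Proc. Edinburgh Math. Soc.*, 2016.

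J. Shen, Y. Qu, W. Zhang, Y. Yu. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.

G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: Feature learning in infinite-depth neural networks. *ICLR*, 2024.

## A DETAILED PROOFS

### A.1 Lemma 1 and Proposition 1

*Proof of Lemma 1.* Define
$$M(z)=\sup_s\big(|\varphi'(z+s)-\varphi'(z)|-\lambda s^2\big)\in[0,2B].$$
By right-continuity, rational $s$ suffice. Given $\delta\in L^2$, split $\mathbb R$ into at most $1+t^{-2}\int\delta^2$ intervals, on each of which $\int\delta^2\le t^2$. Then (2) gives
$$\int|\varphi'(z+\delta(z))-\varphi'(z)|\,dz\le t\Gamma+\lambda\int\delta^2.$$
On a bounded interval, let $\delta(z)$ be the maximizer in the definition of $M(z)$ among finitely many rationals including $0$. Monotone convergence yields $\int M\le t\Gamma$. Let $H$ be the uncentered maximal function of $\sqrt M$. The Hardy–Littlewood inequality gives $\int H^2\le Ct\Gamma$.

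For $I=[\alpha,\beta]$, comparing both endpoints with a point of $I$ gives
$$|\varphi'(\beta)-\varphi'(\alpha)|\le2\inf_IM+\lambda|I|^2\le2\big(\mathrm{avg}_I\sqrt M\big)^2+\lambda|I|^2.$$
Put $f=\sqrt M+\varepsilon$. Moving from $z+s$ toward $z$, cut off successive intervals with $\mathrm{avg}_If=\sqrt\lambda|I|$ until none fits. Each has length at least $\varepsilon/\sqrt\lambda$, so the process stops.

Each cut interval contributes at most $3\lambda|I|^2=3\sqrt\lambda\int_If$, for a total of at most $3\sqrt\lambda|s|(H(z)+\varepsilon)$. The remaining interval, if any, ends at $z$ and satisfies $\mathrm{avg}_If>\sqrt\lambda|I|$ by continuity. It contributes at most $3(H(z)+\varepsilon)^2$. Letting $\varepsilon\to0$ proves (3).

The left side of (3) is therefore also at most $\min(2B,3H^2)+3\sqrt\lambda H|s|$. Squaring and integrating proves (4). ∎

*Proof of Proposition 1.* (i) The integrand in (2) is at most $|\delta|$ times the maximal function of $|\varphi''|$. Apply Cauchy–Schwarz.

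(ii) If $\Gamma_\varphi$ is bounded along a sequence $t\to0$, then (4) bounds all difference quotients of $\varphi'$ in $L^2$. Hence $\varphi''\in L^2$.

(iii) Let $E_y$ be the set of $z$ such that $y$ lies between $z$ and $z+\delta(z)$. Then
$$|E_y|^3/12\le\int_{E_y}(z-y)^2dz\le t^2.$$
By Fubini, the integral in (2) is at most $\int|E_y|\,|d\varphi'|(y)\le(12t^2)^{1/3}\mathrm{TVD}(\varphi)$. For a jump at $y$, take $\delta(z)=(1+\varepsilon)(y-z)$ on the longest permitted interval centered at $y$, and let $\varepsilon\to0$. ∎

### A.2 A common form and a concentration lemma

For the KAN, let $U_\ell=O_\ell\cdots O_0$ at initialization and use the isometric coordinates $y_\ell=U_\ell^\top\xi_\ell$. Layer $\ell$ takes the MLP form, with $W_\ell=U_{\ell-1}$ and with $V_\ell$ replaced by $U_\ell^\top V_\ell$. The $U_\ell$ are independent Haar matrices, and the new $V_\ell$ are independent Gaussian matrices, independent of them. For the MLP, put $y_\ell=\xi_\ell$.

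In both cases $V_\ell,W_\ell,b_\ell$ are thus independent, with $W_\ell$ Gaussian or Haar. Let $\mathcal F_\ell$ be generated by the first $\ell$ triples. A quantity indexed by $\ell$ is *adapted* if it is $\mathcal F_\ell$-measurable, and *predictable* if it is $\mathcal F_{\ell-1}$-measurable. The event
$$\mathcal G=\{\|V_\ell\|,\|W_\ell\|,\|b_\ell\|\le C\text{ for all }\ell\}$$
has probability at least $1-CLe^{-n}$. Pathwise claims below are made on $\mathcal G$; we never condition on it.

Let $D(z)$ be block diagonal with $q\times1$ blocks $\varphi'(z_i)$, and define
$$F_\ell(x)=tV_\ell\varphi(W_\ell x+b_\ell),\qquad A_\ell(x)=tV_\ell D(W_\ell x+b_\ell)W_\ell.$$
Every admissible trajectory satisfies, for a constant $C_0\ge1$,
$$y_\ell=y_{\ell-1}+F_\ell(y_{\ell-1})+c_\ell,\qquad\|c_\ell\|\le C_0(1+\|y_{\ell-1}\|)/L.\tag{5}$$
The formal Jacobian of its layer $\ell$ is $\mathrm{Id}+\tilde A_\ell$, where
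$$\tilde A_\ell=tV_\ell D(W_\ell y_{\ell-1}+b_\ell+\zeta_\ell)W_\ell+O(1/L).\tag{6}$$
Here $\|\zeta_\ell\|\le Ct(1+\|y_{\ell-1}\|)$ for the MLP, and $\zeta_\ell=0$ for the KAN.

For absolutely continuous $z$, we have $(\varphi\circ z)'=\varphi'(z)z'$ almost everywhere (Serrin & Varberg, 1969). Integrating along line segments, it suffices to bound $\prod_\ell(\mathrm{Id}+\tilde A_\ell)$ over all admissible trajectories. In particular, $\log\mathrm{Amp}\le C\sqrt L$ on $\mathcal G$.

Let $w_{\ell,i}$ be the rows of $W_\ell$. Given predictable vectors with $|p_\ell|,|u_\ell|\le2$, let $g_{\ell,i}\in\mathbb R^q$ be the blocks of $\sqrt n\,V_\ell^\top p_\ell$, and let $\gamma_{\ell,i}=\sqrt n\langle w_{\ell,i},u_\ell\rangle$. Conditionally on $\mathcal F_{\ell-1}$, the $g_{\ell,i}$ are independent $N(0,|p_\ell|^2\mathrm{Id})$ vectors, independent of $W_\ell$ and $b_\ell$. Each $\sqrt n\,w_{\ell,i}$ is subgaussian with an absolute constant.

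**Lemma 2.** *Let $T_{\ell,i}$ be a predictable function, the same for all $i$, of $(g_{\ell,i},w_{\ell,i},b_{\ell,i})$, with $0\le T_{\ell,i}\le C(|g_{\ell,i}|^2+\gamma_{\ell,i}^2)$. Suppose its average over $b_{\ell,i}$ is at most $v_\ell Z_{\ell,i}$, where $v_\ell$ is predictable and $\mathbb E[Z_{\ell,i}^2\mid\mathcal F_{\ell-1}]\le C$. Then, for $0\le s\le c$,*
$$\mathbb E\Big[\exp\Big(s\sum_iT_{\ell,i}\Big)\,\Big|\,\mathcal F_{\ell-1}\Big]\le e^{Csnv_\ell}.\tag{7}$$
*Hence, over any fixed range of layers, $\frac1n\sum_{\ell,i}T_{\ell,i}\le C(\sum_\ell v_\ell+S)$ with probability at least $1-e^{-nS}$.*

*Proof.* The rows of a Haar matrix in $SO(n)$ satisfy
$$\mathbb E\prod_if(w_i)\le\big(\mathbb Ef(w_1)^2\big)^{n/2}\qquad(f\ge0)$$
by Barthe et al. (2011, Proposition 11 of the arXiv version). Independent rows satisfy it too. Integrating out $g$ and $b$ first and using Jensen's inequality, the left side of (7) is at most $(\mathbb Ee^{2sT})^{n/2}$. By Cauchy–Schwarz,
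$$\mathbb Ee^{2sT}\le1+2s\,\mathbb E\big[Te^{2sC(|g|^2+\gamma^2)}\big]\le1+Csv_\ell.$$
The last claim is Markov's inequality for the resulting exponential supermartingale. ∎

### A.3 Adapted approximations of trained trajectories

Pad the network with identity layers until the number of layers is a power of two, leaving $L$ and $t$ unchanged. A *scale* is a number $h=2^j/L$ with $j\ge0$. An *$h$-block* is $I=[a,a']$ with $a\in2^j\mathbb Z$ and $a'=a+2^j$; it contains layers $a+1,\dots,a'$. There are at most $4L$ blocks.

Let $z+P^I_\ell(z)$ be the untrained trajectory, that is, (5) with $c_\ell=0$, started from $z$ at time $a$. Let $[x]_s$ be a nearest point of $s\mathbb Z^n$, so that $\|x-[x]_s\|\le s/2$. For $K\ge1$, at most $(CK)^n$ integer points satisfy $\|k\|\le K$.

**Lemma 3 (Shadowing).** *There are constants $h_*,C$ such that, for each fixed $r\ge1$, the following holds with probability at least $1-CLe^{-n}$. Let $I=[a,a']$ be an $h$-block with $h\le h_*$, and let $a<m\le a'$. Suppose $y_a,\dots,y_m$ obey the recursion in (5), with $\|c_\ell\|\le r/L$ and $\|y_{\ell-1}\|\le r$ for $a<\ell\le m$. Then, for $z=[y_a]_{rh}$,*
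$$\Big\|y_m-y_a-P^I_m(z)-\sum_{a<j\le m}c_j\Big\|\le Crh^{4/3},\qquad\|P^I_m(z)\|\le rh^{1/3}.\tag{8}$$

*Proof.* Fix $\mathcal F_a$-measurable $z,z'$, and consider the inequality
$$\max_\ell\|P_\ell^I(z)-P_\ell^I(z')\|\le h^{1/3}\|z-z'\|.\tag{9}$$
Reveal $W_\ell,b_\ell$ before $V_\ell$. Stop at the first violation of (9), or of the bounds on $W_\ell,b_\ell$ in $\mathcal G$. Until then the difference has increments $tV_\ell f_\ell$, where $f_\ell$ is already known and $|f_\ell|\le C|z-z'|$. Each unit projection is therefore a martingale with subgaussian variance proxy $Ch|z-z'|^2/n$. The maximal inequality and a $1/2$-net bound the failure probability by $5^ne^{-cnh^{-1/3}}$. The same argument, with $|f_\ell|\le Cr\sqrt n$, gives the second bound in (8) for fixed $\|z\|\le2r$.

Impose the latter bound at all points of $rh\mathbb Z^n$ of norm at most $2r$. Impose (9) for all pairs drawn from these points and their images under the untrained layers of the preceding $h$-block. There are at most $(C/h)^{2n}$ pairs. For small $h_*$, the failure probability is at most $e^{-n}$ per block.

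Let $R_h$ be the supremum of the first expression in (8) at scale $h$. For a single layer it is at most $Ctr/L\le CrL^{-4/3}$.

Now take a $2h$-block with midpoint $e$, and let $z=[y_a]_{2rh}$. Since $\|z-[y_a]_{rh}\|\le\frac32rh$, (9) bounds the error on the first half by $R_h+\frac32rh^{4/3}$. If $m>e$, it follows that
$$\big\|[y_e]_{rh}-(z+P^I_e(z))\big\|\le R_h+4rh.$$
Applying (9) to this pair on the second half gives
$$R_{2h}\le(2+h^{1/3})R_h+6rh^{4/3}.$$
For $h_*\le1/64$ we have $2+h^{1/3}\le9/4<2^{4/3}$, so induction proves (8). ∎

**Trajectories are bounded.** Suppose $\|y_a\|\le s$ with $s\ge1$, and take $r=3C_0s$. While the earlier states have norm at most $2s$, Lemma 3 gives $\|y_m-y_a\|\le Crh^{1/3}$. This is at most $s$ when $h$ is below a small constant independent of $s$. By induction on $m$, the bound at most doubles on each such block. Use Lemma 3 for the boundedly many values $s=2^kB$. We obtain a constant $r$, fixed from now on, such that every admissible trajectory satisfies
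$$\|y_\ell\|\le r,\qquad\|c_\ell\|\le r/L.\tag{10}$$
We also impose Lemma 3 for this $r$.

**Skeletons.** Let $h_0$ be the scale in $[t,2t)$. Fix a scale $\tau\in[h_0,h_*]$, a power of two $\theta\le1$, and a $\tau$-block, called the *segment*. For $h_0\le h\le\tau$ and each $h$-block $I=[a,a']$ in the segment, put
$$z_I=[y_a]_{rh},\qquad\alpha_I=[y_a]_{\theta rh},\qquad\beta_I=\Big[\sum_{a<j\le a'}c_j\Big]_{\theta rh},$$
$$x^h_\ell=\alpha_I+P^I_\ell(z_I)+\frac{\ell-a}{a'-a}\,\beta_I\qquad(a\le\ell<a').$$

The *code* of the skeleton $x^h$ consists of:

- the first $z_I$;
- for each later block, the offset of its $z_I$ from the $rh$-rounded endpoint of the preceding untrained trajectory;
- all $\alpha_I-z_I$ and all $\beta_I$.

By (8), the offsets have norm at most $Crh$. So the codes lie in a deterministic set of size at most $e^{nS_h}$, where
$$S_h=C\Big(\log\frac1\tau+\frac\tau h\log\frac2\theta\Big).\tag{11}$$
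Here we used $\log(1/h)\le\log(1/\tau)+\tau/h$. *Each fixed code defines an adapted path*, although the trained network selects its code using all layers.

Put $\sigma_h=h^{-1}\mathrm{avg}_\ell\|y_\ell-x_\ell^h\|$, averaging over the segment. We claim that
$$\max_\ell\|y_\ell-x^h_\ell\|\le Ch,\qquad\sum_h\sigma_h\le C\big(\theta\log L+\sqrt{\log L}\big).\tag{12}$$
Let $\bar c^{\,h}$ be the sequence $c$ averaged over $h$-blocks. By (8),
$$y_\ell-x_\ell^h=\sum_{a<j\le\ell}(c_j-\bar c_j^{\,h})+O(\theta h+h^{4/3}),$$
which gives the first claim.

For the second, write $c-\bar c^{\,h}=\sum_kd^k$, where $d^k=\bar c^{\,k/2}-\bar c^{\,k}$ and $k$ runs over scales in $[2/L,h]$. Put $\epsilon_k^2=\mathrm{avg}_j\|Ld_j^k\|^2$. Orthogonality gives $\sum_k\epsilon_k^2\le r^2$. Since $d^k$ sums to zero on each $k$-block, its partial sums have average norm at most $k\epsilon_k$. Thus
$$\sigma_h\le C(\theta+h^{1/3})+\sum_{k\le h}\frac kh\,\epsilon_k.$$
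Summing over $h$ and applying Cauchy–Schwarz proves (12).

### A.4 Chaining the Jacobians

**Lemma 4 (Comparison).** *Let $x,x'$ be adapted paths on the segment. Let $J_m,J'_m$ be the partial products of $\mathrm{Id}+A_\ell$ and $\mathrm{Id}+A'_\ell$, where $A_\ell=A_\ell(x_{\ell-1})$ and $A_\ell'=A_\ell(x'_{\ell-1})$. Put*
$$\Delta_{\ell,i}=\varphi'(\langle w_{\ell,i},x'_{\ell-1}\rangle+b_{\ell,i})-\varphi'(\langle w_{\ell,i},x_{\ell-1}\rangle+b_{\ell,i}).$$
*Suppose the average of $|\Delta_{\ell,i}|^2$ over $b_{\ell,i}$ is at most $v_\ell Z_{\ell,i}$, with $v_\ell$ predictable and $\mathbb E[Z_{\ell,i}^4\mid\mathcal F_{\ell-1}]\le C$. Let $\mathcal V=t^2\sum_\ell v_\ell$, and fix $S\ge1$ and $0<\mu\le c/t$. On $\mathcal G$, outside an event of probability $e^{-nS}$,*
$$\|J'_m-J_m\|\le C(\mu\mathcal V+S/\mu)$$
*for every $m$ such that $\|J_\ell-\mathrm{Id}\|,\|J_\ell'-\mathrm{Id}\|\le\frac12$ for all $\ell<m$. The same holds with $A_\ell\equiv0$ and $v_\ell=1$.*

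*Proof.* Telescoping gives
$$J_m^{-1}J'_m-\mathrm{Id}=\sum_{\ell\le m}J_{\ell-1}^{-1}(\mathrm{Id}+A_\ell)^{-1}(A'_\ell-A_\ell)J'_{\ell-1}.$$
Test this on $p,u$ from a $1/4$-net of the Euclidean unit sphere, of size at most $9^n$. Put $p_\ell=J_{\ell-1}^{-\top}p$ and $u_\ell=J'_{\ell-1}u$, and set both to zero once the norm condition fails. The $\ell$-th term is
$$X_\ell+O\big(t\,|(A'_\ell-A_\ell)u_\ell|\big),\qquad X_\ell=\frac tn\sum_i\langle g_{\ell,i},\Delta_{\ell,i}\rangle\gamma_{\ell,i}.$$
Integrate out $g$, and use (7) with $T=|\Delta|^2\gamma^2$ and $s=2\mu^2t^2$. This gives
$$\mathbb E[e^{\mu nX_\ell}\mid\mathcal F_{\ell-1}]\le e^{C\mu^2t^2nv_\ell}.$$
By the maximal inequality for nonnegative supermartingales, all partial sums of $X_\ell$ are at most $C(\mu\mathcal V+S/\mu)$. Lemma 2 also gives $\sum_\ell|(A'_\ell-A_\ell)u_\ell|^2\le C(\mathcal V+t^2S)$. For large $C$, both statements hold for all net pairs outside an event of probability $e^{-nS}$.

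By Cauchy–Schwarz, the error terms total at most $C(\sqrt{\mathcal V}+t\sqrt S)\le C(\mu\mathcal V+S/\mu)$. Finally multiply by $J_m$, whose norm is at most $2$. When $A_\ell\equiv0$, omit the second term of $\Delta_{\ell,i}$. ∎

Let $J^h$ be the partial products along $x^h$, and set $J^{2\tau}=\mathrm{Id}$. Apply Lemma 4 to all pairs of codes at scales $2h$ and $h$, with $S=3S_h$ and a deterministic $\mu_h$. Denote the resulting bound for the actual skeletons by $\eta_h$. At the top scale, $\mu_\tau=\tau^{-1/2}$ gives
$$\eta_\tau\le C\sqrt\tau\,\log\frac2{\tau\theta}.$$
Suppose that
$$\sum_h\eta_h\le\tfrac12.\tag{13}$$
Then induction on $m$ gives $\|J^h_m-\mathrm{Id}\|\le\frac12$ for all $h$ and $m$.

**From the finest skeleton to the trained network.** Write $x=x^{h_0}$ and $J=J^{h_0}$, and put
$$z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad\delta_\ell=W_\ell(y_{\ell-1}-x_{\ell-1})+\zeta_\ell.$$
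Then $\|\delta_\ell\|\le Ct$. By (6), the trained Jacobian of the segment is $J_{\rm end}\prod_\ell(\mathrm{Id}+K_\ell)$, where
$$K_\ell=J_\ell^{-1}\big(\tilde A_\ell-A_\ell(x_{\ell-1})\big)J_{\ell-1}=tJ_{\ell-1}^{-1}V_\ell\big(D(z_\ell+\delta_\ell)-D(z_\ell)\big)W_\ell J_{\ell-1}+O(1/L).$$

An $h_0$-block $I$ has at most $2/t$ layers, so $\sum_{\ell\in I}\|K_\ell\|\le C$. The partial products $\Pi_j$ of $\mathrm{Id}+K_\ell$ over $I$ are therefore bounded, and
$$\Pi_{\rm end}-\mathrm{Id}=\sum_\ell K_\ell+\sum_j\Big(\sum_{\ell>j}K_\ell\Big)K_j\Pi_{j-1}.$$
Choose the net pair $(p_I,u_I)$ that maximizes $\sum_{\ell\in I}|\langle p_I,K_\ell u_I\rangle|$. The display bounds $\|\Pi_{\rm end}-\mathrm{Id}\|$ by a constant times this maximum. So the trained Jacobian of the segment has norm at most $e^{C(1+\Xi)}$, where
$$\Xi=\frac tn\sum_{\ell,i}Y_{\ell,i}\,|\varphi'(z_{\ell,i}+\delta_{\ell,i})-\varphi'(z_{\ell,i})|,\qquad Y_{\ell,i}=|g_{\ell,i}||\gamma_{\ell,i}|.\tag{14}$$
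Here $g,\gamma$ are formed from $p_\ell=J_{\ell-1}^{-\top}p_I$ and $u_\ell=J_{\ell-1}u_I$, stopped as in Lemma 4.

There are at most $e^{CnS_{h_0}}$ choices of the code and of all pairs $(p_I,u_I)$. For each choice, $x_{\ell-1},p_\ell,u_\ell$ are predictable. Lemma 2 with $S=CS_{h_0}$ thus applies to all choices at once.

It remains to choose $\tau,\theta,\mu_h$ so that (13) holds and $\Xi\le C$. Multiplying over the at most $2/\tau$ segments then gives
$$\log\mathrm{Amp}\le C/\tau.\tag{15}$$
Each segment and scale costs failure probability $Ce^{-n}$, for a total of $CLe^{-n}$.

### A.5 Theorem 2

Let $\Gamma=1+\Gamma_\varphi(t)$, and let $\kappa\le h_*$ be a small constant. If $\kappa/\Gamma<h_0$, the bound $\log\mathrm{Amp}\le C\sqrt L$ suffices. Otherwise take $\theta=1$, and let $\tau$ be the largest scale at most $\kappa/\Gamma$.

*Verifying (13).* The bias density is bounded. By (4) and the subgaussianity of the rows, Lemma 4 applies with $v_\ell=t\Gamma+\Gamma^2\|x'_{\ell-1}-x_{\ell-1}\|^2$. By (12), the actual skeletons satisfy
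$$\mathcal V\le\mathcal V_h:=C\tau(t\Gamma+\Gamma^2h^2).$$
The choice $\mu_h=\min(c/t,\sqrt{S_h/\mathcal V_h})$ gives $\eta_h\le C(\sqrt{\mathcal V_hS_h}+tS_h)$. Using (11) and summing over scales,
$$\sum_{h<\tau}\eta_h\le C\Big(\tau\sqrt\Gamma+\Gamma\tau^{3/2}\sqrt{\log(1/\tau)}+\sqrt{\tau\Gamma t}\,\log^{3/2}L+\tau+t\log^2L\Big).$$
Since $\tau\Gamma\le\kappa$ and $\Gamma\ge1$, (13) holds for small $\kappa$ and large $L$.

*Bounding $\Xi$.* By (3), for every real $\delta$,
$$Y|\varphi'(z+\delta)-\varphi'(z)|\le\lambda\delta^2+T,\qquad T=\min\big(2BY,\ 3(Y+Y^2)H(z)^2\big).$$
The term $T$ does not involve $\delta$. Its average over the bias is at most $C(Y+Y^2)t\Gamma$. Lemma 2 and $\|\delta_\ell\|\le Ct$ give
$$\Xi\le Ct\big(\lambda\,\tau L\,t^2+\tau L\,t\Gamma+S_{h_0}\big)\le C(\tau\Gamma+1)\le C.$$
Now (15) proves the theorem. ∎

### A.6 Theorem 4

Put $\Lambda=\log L$ and $\nu=\Lambda^{1/4}\sqrt{\log\Lambda}$. Choose $\theta\in[\frac12\Lambda^{-1/2},\Lambda^{-1/2}]$, and let $\tau$ be the largest scale at most $\kappa/(\Lambda^{3/4}\sqrt{\log\Lambda})$.

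*Verifying (13).* We have
$$\int|\varphi'(z+s)-\varphi'(z)|^2dz\le2B\,\mathrm{TVD}(\varphi)\,|s|.$$
So Lemma 4 applies with $v_\ell=\|x'_{\ell-1}-x_{\ell-1}\|$, and the actual skeletons satisfy $\mathcal V\le2\tau h(\sigma_h+\sigma_{2h})$. With $\mu_h=c\min(1/t,\nu/h)$,
$$\eta_h\le C\big(\nu\tau(\sigma_h+\sigma_{2h})+(h/\nu+t)S_h\big).$$
By (11) and (12),
$$\sum_{h<\tau}\eta_h\le C\Big(\nu\tau\sqrt\Lambda+\frac{\tau\Lambda\log\Lambda}\nu+\tau\log\Lambda+t\Lambda^2\Big)\le C\kappa+o(1).$$
Also $\eta_\tau=o(1)$, so (13) holds for small $\kappa$ and large $L$.

*The displacements are spread out.* For a fixed Euclidean unit vector $u_\ell\equiv u$, apply Lemma 2 to all layers with
$$T=\big(|\gamma|-C\sqrt\Lambda\big)_+^2,\qquad v_\ell=1/L,\qquad Z=LT.$$
Take a union bound over a $1/2$-net and extend to all vectors by convexity. With probability at least $1-e^{-n}$, for every $d\in\mathbb R^n$ the array $(\langle w_{\ell,i},d\rangle)_{\ell,i}$ lies in $\|d\|\mathcal K$, where
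$$\mathcal K=\Big\{f+e:\ \max_{\ell,i}|f_{\ell,i}|\le C\sqrt\Lambda,\ \sum_{\ell,i}e_{\ell,i}^2\le Cn\Big\}.$$
This set is convex and closed under setting entries to zero.

On an $h_0$-block $I=[a,a']$, let $d_\ell=y_\ell-x_\ell$. Then $\|d_a\|\le Ct$. For $a<\ell<a'$, Lemma 3 gives
$$d_\ell-d_{\ell-1}=F_\ell(y_{\ell-1})-F_\ell\big(z_I+P^I_{\ell-1}(z_I)\big)+c_\ell-\frac{\beta_I}{a'-a}=O(1/L).$$
Thus $d$ is a sum of step paths whose heights total at most $Ct$. Because $\zeta_\ell=0$, we have $\delta_\ell=W_\ell d_{\ell-1}$, and the array $(\delta_{\ell,i})_{\ell\in I}$ lies in $Ct\,\mathcal K$. In other words, there are $e_{\ell,i}\ge0$ with
$$|\delta_{\ell,i}|\le s+e_{\ell,i},\qquad s=Ct\sqrt\Lambda,\qquad\sum_{\ell\in I,\,i}e_{\ell,i}^2\le Cnt^2.$$

*Bounding $\Xi$.* Put $s'=s+t\sqrt{2BY}$. Distinguishing whether $e>t\sqrt{2BY}$ gives
$$Y|\varphi'(z+\delta)-\varphi'(z)|\le Le^2+T,\qquad T=Y\min\big(2B,\ |d\varphi'|([z-s',z+s'])\big).$$
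By Fubini, the average of $T$ over the bias is at most $CYs'$. Lemma 2 therefore applies with $v_\ell=t\sqrt\Lambda$. The segment has at most $\tau/t$ blocks of scale $h_0$, so
$$\Xi\le Ct\Big(L\,\frac\tau t\,t^2+\tau L\,t\sqrt\Lambda+S_{h_0}\Big)\le C.$$
Now (15) proves the theorem. ∎

### A.7 Theorem 3

*Localizing the displacement.* In (2), the set $\{|\delta|>1\}$ has measure at most $t^2$, so it contributes at most $2Bt^2$ to the integral. The set $\{|z|>\rho+1,\ |\delta|\le1\}$ contributes at most $Ct$, by the argument for Proposition 1(i). Discard both sets and round $\delta$ upward to a fine rational grid.

By right-continuity and dominated convergence, we obtain a rational-valued $\delta_*$ supported in $[-\rho-1,\rho+1]$, with $|\delta_*|\le2$ and $\int\delta_*^2\le2t^2$. Writing $\Delta_*(z)=\varphi'(z+\delta_*(z))-\varphi'(z)$, it can be chosen so that
$$\Gamma_\varphi(t)-C\ \le\ G:=\frac1t\int|\Delta_*|\ \le\ \frac Ct.$$

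*Choosing the biases.* Start from the input $y_0=0$ and a nonzero tangent vector $d_0$. At layer $\ell$, put $z=W_\ell y_{\ell-1}+b_\ell$, and form $g_i,\gamma_i$ from $p_\ell=u_\ell=d_{\ell-1}/|d_{\ell-1}|$. Set
$$\Delta b_{\ell,i}=\delta_*(z_i)\,\mathbf 1\{g_i\gamma_i\Delta_*(z_i)>0\},$$
and propagate $y$ and $d$ through the modified layer.

This construction is adapted, and the neurons of layer $\ell$ are conditionally i.i.d. The density of $z_i$ is below $0.4$, so $\mathbb E\,\Delta b_{\ell,i}^2\le0.8t^2$. Chernoff's inequality gives $\|\Delta b_\ell\|\le t$, except with probability $e^{-cnt^2}$. The network is then admissible, and (10) applies.

A right-continuous function has only countably many discontinuities, and $\Delta b_{\ell,i}$ is rational. So almost surely the network is differentiable at the input, and $d_L$ is its derivative in direction $d_0$.

*Growth.* Projecting $d_\ell$ onto $d_{\ell-1}$ gives
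$$\frac{|d_\ell|}{|d_{\ell-1}|}\ge1+\frac tn\sum_i\Big(g_i\gamma_i\varphi'(z_i)+\big(g_i\gamma_i\Delta_*(z_i)\big)_+\Big).$$
The summands are uniformly subexponential, with conditional mean $(2\pi)^{-1/2}\,\mathbb E|\gamma_i\Delta_*(z_i)|$.

When $\|y_{\ell-1}\|\le r$, the event
$$\{\gamma_i\in[1,2],\ |\langle w_{\ell,i},y_{\ell-1}\rangle|\le C\}\tag{16}$$
has probability at least $c$. On it, the density of $z_i$ given $w_{\ell,i}$ is bounded below on any fixed compact interval. Hence the mean is at least $ctG$.

By Bernstein's inequality, the empirical average is within $t$ of its mean, except with probability $2e^{-cnt^2}$. Each ratio is then at least $1+(cG-1)/L$. Using $G\le C\sqrt L$ and $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, we conclude that $\log(|d_L|/|d_0|)\ge cG-C$. ∎

### A.8 Proposition 2

Let $y,y'$ be the two states entering layer $\ell$, and let $\eta=\|y'-y\|$. Form $g_i,\gamma_i$ from the Euclidean unit vector along $y'-y$. The unmodified pre-activations are $z_i$ and $z_i+\eta\gamma_i$.

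If $\eta>1$, leave the biases unchanged. Otherwise put
$$s=\tfrac12\min\big(t^{2/3},\,t\eta^{-1/2}\big),\qquad\Delta b_{\ell,i}=s\,\mathbf 1\{g_i>0,\ \gamma_i\in[1,2],\ z_i\in[-2\eta-s,0]\}.$$
Then $\mathbb E\,\Delta b_{\ell,i}^2\le0.4s^2(2\eta+s)\le t^2/4$, so admissibility follows as in A.7.

Let $\psi_i(z)=(\varphi(z+\eta\gamma_i)-\varphi(z))/\eta$, so that $|\psi_i|\le|\gamma_i|$. The distance $\eta_{\rm new}$ after the layer satisfies
$$\frac{\eta_{\rm new}}\eta\ge1+\frac tn\sum_ig_i\,\psi_i(z_i+\Delta b_{\ell,i}).$$
Without the bias change, the summands have mean zero. For $\gamma_i\in[1,2]$, the function $\psi_i(\cdot+s)-\psi_i$ is nonnegative, is supported in $[-2\eta-s,0]$, and has integral $s\gamma_i$. By (16), the bias change raises the mean by at least $cs$.

Bernstein's inequality now shows, with the stated probability, that $\eta_{\rm new}\ge(1-1/L)\eta$ in every layer, and that
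$$\frac{\eta_{\rm new}}\eta\ge1+\frac{c\min(L^{1/6},\eta^{-1/2})-1}L\qquad\text{whenever }\eta\le1.$$
Below a small constant $\eta_*$, the distance therefore increases. It crosses $[2^{-k-1},2^{-k}]$ within $CL\max(L^{-1/6},2^{-k/2})$ layers. From an initial distance $\eta_0<\eta_*$, it reaches $\eta_*$ within
$$CL\Big(L^{-1/6}\big(1+\log(1/\eta_0)\big)+\sqrt{\eta_*}\Big)$$
layers. This is at most $L$ when $\eta_*$ and the constant in $\eta_0\ge e^{-cL^{1/6}}$ are small enough. Once the distance is at least $\eta_*$, the remaining layers multiply it by at least $(1-1/L)^L\ge1/4$. Hence $\|\mathcal N(x)-\mathcal N(x')\|\ge\eta_*/4$. ∎
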